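\documentclass[letterpaper,prl,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\eps}{\varepsilon}
\newcommand{\UU}{\mathcal{U}}

\begin{document}

\title{Perpetual switching and rapid mixing in a family of unstable
attractors of pulse-coupled oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How long does a large network that switches among unstable attractors
remember where it started? We study all-to-all networks of $N$ oscillators
with logarithmic potential and delayed excitatory pulses. In an explicit open
parameter region, with countably many delays excluded, and for all large $N$,
we find a family of exponentially many unstable attractors that weak, well
separated excitatory kicks to single oscillators almost surely never leave.
Observed once per cycle of order $N$ switches, the dynamics on this family is
exactly the random walk on a Kneser graph. It therefore forgets its initial
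state abruptly, after order $\ln N$ cycles. Under an additional arithmetic
condition on $N$, the same walk arises in the limit of vanishing
perturbations of all phases.
\end{abstract}

\maketitle

A system with many attractors can use them only if it has some way of passing
from one to another. Networks of pulse-coupled oscillators \cite{MS} offer an
unusually cheap way. Timme, Wolf, and Geisel \cite{TWG,TWG2} discovered that
delayed excitation produces periodic orbits that are attractors in Milnor's
sense \cite{Milnor} and yet unstable, so that the weakest noise makes the
network switch. They pointed out that a large network has exponentially many
such attractors, and inferred that it explores its state space with great
flexibility.

Counting attractors does not show how they are explored. Switching might
stop, remain confined to a few states, or need exponentially long to spread
over many. Exact results cover the existence of unstable attractors
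\cite{AT}, for any number $N\ge3$ of oscillators \cite{BES}, and pairs of
attractors that switch into each other \cite{KT}. For five oscillators,
Schittler Neves and Timme \cite{SNT} derived transition rules and found both
closed sets of unstable attractors and sequences that end on a stable one. In
large networks, persistent switching among unstable attractors has, to our
knowledge, only been simulated.

Here we ask how fast switching erases the initial state of a large network,
and answer this question for an explicit family of unstable attractors. The
family exists for all large $N$ at fixed parameters, including those of
Ref.~\cite{TWG}. Under weak excitatory kicks the leading cluster is dealt
out, one oscillator at a time, into the clusters behind it. This never stops,
and it shuffles the oscillators by an exactly solvable rule.

We use the model of Ref.~\cite{TWG}. Each phase $\phi_i$ grows at unit speed.
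At $\phi_i=1$ the oscillator fires and is reset to zero. After a delay
$\tau>0$ its pulse raises the potential $U(\phi)=b^{-1}\ln[1+(e^b-1)\phi]$ of
every other oscillator by $\eps/(N-1)$, where $b,\eps>0$. Put
\begin{gather*}
c=(e^b-1)^{-1},\qquad \theta=1+c,\\
q=e^{b\eps/(N-1)},\qquad \Lambda=q^{N-1}=e^{b\eps},\qquad Q=q^N .
\end{gather*}
The variable $y=\phi+c$ grows at unit speed, is multiplied by $q$ by each
pulse, and is reset to $c$ when it reaches or passes $\theta$. Pulses that
arrive at the instant of a reset have no further effect. Oscillators that
fire simultaneously form a cluster and stay together unless perturbed.

In terms of the $N$-independent quantities
\begin{gather*}
T=\theta+\tau-\Lambda(c+\tau),\qquad \eta=1+(\Lambda-1)\tau/T,\\
\xi=\frac{\theta+(\Lambda-1)(T-\tau)}{\theta+(\Lambda-1)\tau},
\end{gather*}
we consider the open parameter region
\begin{subequations}\label{H}
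\begin{gather}
\xi>\sqrt\Lambda,\label{H1}\\
T>(2+\Lambda+\Lambda/\xi)\tau,\label{H2}\\
(\xi-1)T>2(\Lambda-1)\tau+(\Lambda-\xi)c .\label{H3}
\end{gather}
\end{subequations}
It contains the \textit{standard parameters} $b=3$, $\eps=0.2$, $\tau=0.15$
of Ref.~\cite{TWG}. It also contains all sufficiently short delays whenever
$e^{b(1-\eps)}>1+e^{-b\eps/2}$ \cite{region}.

To a cluster of size $p$ we associate
\begin{align*}
h_p&=(q^p-1)T-(Q-1)\tau,\\
\mu_p&=\Lambda[1+(q-1)q^{-p}],\\
d_p&=(\mu_p-1)\tau+\Lambda c(1-q^{-p}),
\end{align*}
which satisfy $h_p+q^pd_p=(q^p-1)\theta$. We assume
\begin{equation}\label{nonres}
h_k\ne d_m,\qquad h_k\ne(q^\ell-1)\theta
\end{equation}
for all integers $k,m\ge1$ and $\ell\ge0$. This excludes only countably many
$\tau$ for given $b$ and $\eps$, and holds for all $N$ at the standard
parameters \cite{generic}.

Let $\kappa$ be the least $k$ with $h_k>0$, let $M$ be the least $m$ with
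$h_{N-1-m}<d_m$, and let $K=N-M$. Then \cite{sizes}
\begin{equation}\label{sizes}
\begin{gathered}
(q^\kappa,q^K,q^M)=(\eta,\Lambda/\xi,\xi)+O(1/N),\\
1<\eta<\Lambda/\xi<\xi<\Lambda ,
\end{gathered}
\end{equation}
so that $\kappa<K<M$ all grow in proportion to $N$. Constants, including
those implied by $O(\cdot)$, depend only on $b$, $\eps$, and $\tau$.

A \textit{chain} $(A,B,C)$ is a periodic orbit in which the cluster $A$
reaches threshold by free drift, its pulses trigger the cluster $B$, and the
pulses of $B$ trigger the cluster $C$, which may be empty. Let $\UU$ be the
family of all chains whose sizes $(k,m,j)$, $k+m+j=N$, satisfy
\[
j=0,\ K\le m\le M\qquad\text{or}\qquad j\ge1,\ m=M,\ k\ge\kappa .
\]
A \textit{kick} advances the phase of one oscillator. The oscillator, the
instant within the period, and the amount in $(0,\sigma)$ are chosen
uniformly and independently. We let the network settle between kicks.

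\textbf{Theorem 1.} \textit{Assume (\ref{H}) and (\ref{nonres}), let $N$ be
sufficiently large, and let $\sigma$ be sufficiently small, depending on $N$.
Every chain in $\UU$ exists and is an unstable attractor: it attracts an open
set of initial phases, while every small perturbation that splits $A$ leads
out of a fixed neighborhood of it. Kicks to $B$ or $C$ are erased. A kick to
$a\in A$ leads, almost surely and in finite time, to another chain in $\UU$.
With $A'=A\setminus\{a\}$, the rule is}
\begin{equation}\label{rule1}
(A,B)\to(A',B\cup\{a\})
\end{equation}
\textit{for $m<M$, and}
\begin{equation}\label{rule2}
(A,B,C)\to(A',B,C\cup\{a\})\ \text{ or }\ (B,C\cup A)
\end{equation}
\textit{for $m=M$. The last alternative, a handover of the lead, occurs if
$k=\kappa$ and only if $k\le\kappa+O(1)$.}

Thus switching is perpetual, and it runs in cycles. Start from a chain
$(A,B)$ with sizes $(M,K)$. The first $M-K$ oscillators kicked out of $A$
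join $B$, which is then full. The next ones gather in a third cluster.
Finally the rest of $A$ becomes too small to trigger $B$ and joins the third
cluster as well. After $M-\kappa+O(1)$ switches the sizes are $(M,K)$ again.
Let $B_n$ be the smaller cluster after $n$ such cycles.

\textbf{Theorem 2.} \textit{Under the assumptions of Theorem 1, $(B_n)$ is
the simple random walk on the Kneser graph, whose vertices are the
$K$-element sets of oscillators and whose edges join disjoint sets. Let}
\begin{equation}\label{mix}
n_*=\frac{\ln N}{2\ln(M/K)} .
\end{equation}
\textit{As $N\to\infty$, the total variation distance of $B_n$ from the
uniform distribution on all $\binom NK$ sets tends to $1$ if
$n-n_*\to-\infty$, and to $0$ if $n-n_*\to+\infty$.}

At the standard parameters $\kappa\approx0.230N$, $K\approx0.472N$, and
$M\approx0.528N$. The network becomes uniformly distributed over about
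$2^{0.998N}$ attractors after about $4.4\ln N$ cycles, or $1.3N\ln N$
switches.

Theorem 2 follows quickly from Theorem 1. By (\ref{rule1}) and (\ref{rule2}),
$B_{n+1}$ consists of the $K$ members of $A$ that are left when $M-K$ have
been drawn at random. It is thus uniform among the $K$-sets disjoint from
$B_n$, independently of the past. Pourmiri and Sauerwald \cite{PS} proved
that for $0<M-K=O(K)$ this walk has total variation cutoff at (\ref{mix})
with a window $O(K/(M-K))$. By (\ref{sizes}) the window is bounded.

To prove Theorem 1 we first reduce the dynamics to a recursion for the gaps
between firings. No oscillator fires twice within a time $\tau$: at the first
such event it would have received at most $N-1$ pulses, and
$\Lambda(c+\tau)<\theta$. Let $g(t)=q^{-\nu(t)}$, where $\nu(t)$ counts all
firings up to time $t-\tau$. An oscillator last reset at $t_0\le t-\tau$
misses only its own pulse, so
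\begin{equation}\label{level}
g(t)y(t)=\frac{c\,g(t_0)}{q}+\frac1q\int_{t_0}^{t_0+\tau}\!g
+\int_{t_0+\tau}^{t}\!g .
\end{equation}
The right side decreases with $t_0$. Hence the cyclic order of firing is
preserved, although neighbors may merge (cf.~\cite{WC}).

Divide the oscillators into synchronous groups in this cyclic order. Groups
that have merged may be kept apart formally. The \textit{gap} $G_X\in[0,1]$
of a group $X$ is the time from the firing of its predecessor $P$, of size
$p$, to its own firing. Follow $X$ from one firing until the pulses from the
next firing of $P$ have arrived, ignoring its threshold. It then has
$y=\theta+\tau-F_X$ with
\begin{equation}\label{window}
F_X=T-E_X-\sum_{Y\ne X}q^{n(Y,X)}G_Y .
\end{equation}
The sum runs over the intervening firings, and $n(Y,X)$ counts the
oscillators from $Y$ up to, but not including, $X$. Indeed, the value
$c+\tau$ reached after one delay is multiplied by $N-1$ pulses, and the drift
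between later arrivals is multiplied by all pulses still to come. The term
$E_X\ge0$ accounts for pulses that were in transit when $X$ fired. It
vanishes if $G_X\ge\tau$, and equals $\Lambda(q^p-1)(c+\tau-G_X)$ if just the
pulses of $P$ were in transit.

Comparing $y$ with $\theta$ before and after the pulses of $P$, we obtain for
the next gap
\begin{equation}\label{gap}
\begin{aligned}
G_X'&=F_X &&\text{if } F_X>\tau,\\
G_X'&\le\tau &&\text{if } F_X\le\tau,\\
G_X'&=\tau &&\text{if } 0\le\tau-F_X\le(q^p-1)\theta .
\end{aligned}
\end{equation}
We call $S_X=G_X'-F_X$ the \textit{surplus} of $X$. For $G_X'\ge\tau$ it is
the amount by which $y$ overshoots the threshold. Comparing (\ref{window})
for $X$ and for $P$ gives
\begin{equation}\label{local}
F_X=\tau+Q(G_X-\tau)-h_p-E_X-q^p(S_P-E_P).
\end{equation}

The surplus of $P$ decides whether its followers keep their distance. By
(\ref{gap}) and (\ref{local}),
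\begin{equation}\label{hold}
G_X\ge\tau,\quad S_P-E_P\le d_p\quad\Longrightarrow\quad G_X'\ge\tau .
\end{equation}
Conversely, let a cluster $P$ fire twice in succession with gaps at least
$\tau$, and let any oscillator fire a time $G\le\tau$ after the first of
these firings. Between the two firings of $P$, $g$ drops by the factor $Q$.
By (\ref{level}), at the second one the oscillator lags behind $P$ in $y$ by
at most $\mu_pG+\Lambda c(1-q^{-p})\le G+d_p$. It therefore follows $P$ after
a time
\begin{equation}\label{absorb}
G'\le\max\{0,\;G+d_p-S_P\}.
\end{equation}
For the immediate successor of $P$ and $G<\tau$ the lag is exactly $\mu_pG$,
so that
\begin{equation}\label{expand}
G'=\mu_pG\qquad\text{if } S_P=0 \text{ and } \mu_pG<\tau .
\end{equation}

We can now verify that the chains in $\UU$ exist. Let $B$ and $C$ have gaps
$\tau$. Then $F_A\ge T-(\Lambda+\Lambda/\xi)\tau>\tau$ by (\ref{H2}), so
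$S_A=0<d_k$. Hence $B$ has gap $\tau$ again, with $S_B=h_k>0$. If $j\ge1$,
then $h_k\le h_{K-1}<d_M$, and $C$ also has gap $\tau$ again. All these
inequalities are strict, so a small kick to $B$ or $C$ is erased at the next
reset. If $A$ is split, then by (\ref{expand}) its first internal gap grows
by a factor $\mu_p>1$ per period as long as the trajectory stays near the
chain. This proves instability.

Next we follow a kick to $a\in A$. A \textit{round} consists of one firing
each of $a$, $A'$, $B$, and $C$, with gaps $u$, $x$, $z$, and $v$. Statements
about $C$ and $v$ are to be omitted if $j=0$. The kick produces a round with
\begin{equation}\label{start}
u>\tau,\qquad x=x_0,\qquad z=v=\tau,
\end{equation}
where $x_0>0$ is small and has a distribution without atoms. We allow any
$0<x_0\le\tau$. While $u$ stays above $\tau$, we have $S_a=E_a=0$, and
(\ref{gap}), (\ref{local}), and (\ref{expand}) give
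\[
x'=\begin{cases}
\mu_1x, & x<\tau/\mu_1,\\
\max\{\tau,\,q\mu_1x-(q-1)(\theta+\tau)\}, & \tau/\mu_1\le x<\tau,\\
Qx-(q-1)T, & x\ge\tau .
\end{cases}
\]
For large $N$ this map satisfies $x<x'\le Qx$ and its iterates diverge. Thus
$a$ runs ahead until it meets the rear of the chain, in a round with
$u\le\tau$. We also note that $Qx-x'$ is $O(N^{-2})$ if $x'<\tau$, and
$O(1/N)$ if $x'=\tau$.

We say that a round has type I if $x\le\tau<u$, type II if $x>\tau$, and type
III if $x,u\le\tau$. After a round of type I or II we have $E_{A'}=O(1/N)$.
If moreover $v=\tau$ and $u'\le\tau$, then (\ref{window}) yields
\begin{equation}\label{pause}
F_{A'}\ge T-\Lambda z-(1+\Lambda/\xi)\tau-O(1/N).
\end{equation}
By (\ref{H2}), such a round cannot be followed by type III unless $z-\tau$
exceeds a positive constant.

The main step is to show that $B$ and $C$ survive the whole transient. We
claim that in every round after (\ref{start})
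\begin{equation}\label{inv}
z\ge\tau,\qquad 0\le S_B\le h_k,\qquad v=\tau,\qquad S_C\ge h_M,
\end{equation}
and that $u\le\tau$ implies $u'\le\tau$.

We argue by induction, beginning with the last assertion. For $j=0$ it
follows from (\ref{local}), which gives $F_a\le\tau-h_m<\tau$. For $j\ge1$,
condition (\ref{H3}) shows that $h_M-d_p$ exceeds a positive constant for all
$p\le K$. By (\ref{absorb}), a gap $u\le\tau$ then shrinks by this constant
in each round, until $a$ has merged with $C$. It follows that a round of type
I can be preceded only by rounds of type I, so the map $x\mapsto x'$ above
applies to it.

According to the type of the new round,
\begin{subequations}\label{FB}
\begin{align}
\text{I:}\ \ F_B&=\tau+Q(z-\tau)-h_k+q^{k-1}(Qx-x'),\label{FI}\\
\text{II:}\ \ F_B&=\tau+Q(z-\tau)-h_{k-1}+q^{k-1}E_{A'},\label{FII}\\
\text{III:}\ \ F_B&\ge T-3q^K\tau\qquad(j\ge1).\label{FIII}
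\end{align}
\end{subequations}
The first line is (\ref{local}) for $A'$ and $B$ with $S_a=E_a=0$, the second
is (\ref{local}) with $S_{A'}=0$, and the third is (\ref{window}). The bound
(\ref{FIII}) exceeds $\tau$ by a positive constant, by (\ref{H2}) and
$2\Lambda/\xi<2\sqrt\Lambda\le1+\Lambda$. For $j=0$ type III never occurs.
There $h_{k-1}\ge h_{K-1}$ exceeds a positive constant, so (\ref{FI}) and
(\ref{FII}) keep $z=\tau$, and (\ref{pause}) applies.

In all cases, for large $N$,
\[
\tau-F_B\le h_k\le(q^k-1)\theta-(Q-1)\tau<(q^{k-1}-1)\theta .
\]
Hence $z'=\max\{\tau,F_B\}$ and $0\le S_B\le h_k$. For $j\ge1$ we have
$S_B<d_M$, so (\ref{local}) and (\ref{hold}) give $v'=\tau$ and
$S_C=h_M+q^MS_B\ge h_M$. This completes the induction.

Which cluster ends up in the lead is decided by
$z_*=\tau+h_{k-1}/(Q-1)$, since (\ref{FII}) reads
\begin{equation}\label{repel}
F_B-z_*=Q(z-z_*)+q^{k-1}E_{A'} .
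\end{equation}
Suppose first that $k>\kappa$. Then $z_*>\tau$ and $h_k>(q-1)T$, so
(\ref{FI}) keeps $z=\tau$ as long as $x<\tau$. At most one round with
$x=\tau$ follows. By (\ref{pause}) the next round has type II, and its gap
$z=z_1$ is $\tau+O(1/N)$.

Let $\bar x=\mu_1^nx_0$ be the last value of $x$ below $\tau$. Where
$z_1>\tau$, it is an affine function of $\bar x$. The slope is $Q^2q^{k-1}$
if a round with $x=\tau$ occurred, and $-\Lambda(q-1)q^{k-1}$ otherwise. Thus
$z_1=z_*$ for at most countably many $x_0$, which we discard. For $x_0=\tau$
we simply have $z_1=\tau$.

If $z_1<z_*$, then $A'$ keeps the lead. By (\ref{pause}) and (\ref{repel})
all later rounds have type II, and $z$ returns to $\tau$ after finitely many
of them. Thereafter $S_B=h_{k-1}$. For $j\ge1$ we have seen that $a$ joins
$C$. For $j=0$ and $m<M$ we have $h_{k-1}>d_m$, and $a$ joins $B$ by
(\ref{absorb}).

For $j=0$ and $m=M$, the gap $u$ never falls below $\tau$. After a round of
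type II this follows from (\ref{hold}), because $S_B\le h_{K-1}<d_M$. After a
round of type I, (\ref{window}) gives $\tau-F_a\le\Lambda\tau-D+O(1/N)$,
where $D=T-(1+\xi)\tau$. Since $D>\tau$ by (\ref{H2}),
\[
\Lambda\tau-D<(\Lambda-1)D=(\xi-1)\theta ,
\]
and (\ref{gap}) gives $u'\ge\tau$. So $u=\tau$ eventually, and $a$ founds a
third cluster.

There remain the cases $z_1>z_*$ and $k=\kappa$. The first requires
$h_{k-1}=O(1/N)$, that is, $k\le\kappa+O(1)$. In the second, $z\ge\tau>z_*$.
In both we have $j\ge1$, and $z>z_*$ once the rounds of type I are over. Each
round of type II multiplies $z-z_*$ by at least $Q$, and each round of type
III keeps it positive. As gaps are bounded, type III occurs infinitely often.
After $a$ has merged with $C$, one such round brings $A'$ within $\tau$ of
$C\cup\{a\}$, and by (\ref{absorb}) it merges as well. Since $v=\tau$
throughout, the result is the chain $(B,C\cup A)$. This proves (\ref{rule1})
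and (\ref{rule2}).

To see that the chains are attractors, we use a runaway oscillator to form
their clusters, in the spirit of Refs.~\cite{AT,BES}. Every chain in $\UU$ is
the outcome of (\ref{start}) with $x_0=\tau$, applied to a suitable preceding
chain. It therefore suffices to produce the round $x=z=v=\tau$ from an open
set of initial phases. Let $a$ fire at time zero with no pulses in transit,
and let the pulses of $a$, $A'$, and $B$ arrive at $\tau$, $2\tau$, and
$3\tau$. An oscillator starting from $y=c$ has
\[
y\le\Lambda(c+\tau)+(\Lambda+1)\tau<\theta
\]
just before $3\tau$, by (\ref{H2}). Hence each arrival carries a whole
interval of initial phases across threshold. Placing the members of $A'$,
$B$, and $C$ anywhere in these three intervals produces the desired round.
This completes the proof of Theorem 1.

In Ref.~\cite{TWG} all phases are perturbed at once. This turns $A$ into a
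\textit{bunch}, a group that fires in quick succession, and its pulses into a
volley. Treating the bunch as one group causes errors in (\ref{window}) and
(\ref{local}) of the order of its width. There is one new effect: $B$ can be
triggered in the middle of the volley. If $\ell$ pulses remain, they arrive
just after the reset and give $E_B=\Lambda c(q^\ell-1)$. The next value
$\ell'$ is the largest integer with $(q^{\ell'}-1)\theta\le\tau-F_B$. For a
chain this reads
\begin{equation}\label{rank}
(q^{\ell'}-1)\theta\le h_k+\Lambda c(q^\ell-1).
\end{equation}

We require that for each $\kappa\le k\le M$ some integer $\ell_k\ge0$
satisfy
\begin{equation}\label{R}
\begin{aligned}
h_k&>(q^{\ell_k}-1)\theta-(q^{\ell_k-1}-1)\Lambda c,\\
h_k&<(q^{\ell_k+1}-1)(\theta-\Lambda c).
\end{aligned}
\end{equation}
Since $\Lambda c<\theta$, every $\ell$ then moves strictly towards $\ell_k$
and stays there. All oscillators triggered by the volley thus end up being
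triggered by the same pulse. At the standard parameters, (\ref{R}) holds for
a set of $N$ of lower density at least $0.85$ \cite{density}.

\textbf{Theorem 3.} \textit{Assume (\ref{H}), (\ref{nonres}), and (\ref{R}),
with $N$ sufficiently large and fixed. In place of each kick, add independent
uniform amounts from $(0,\sigma)$ to all phases, at a fixed instant when no
pulses are in transit. As $\sigma\to0$, with probability tending to one, a
chain in $\UU$ passes to another by one or more moves (\ref{rule1}),
(\ref{rule2}) within the current cycle. For every fixed $n$, the law of
$(B_0,\dots,B_n)$ converges to that of the walk in Theorem 2.}

In the proof, $o(1)$ refers to $\sigma\to0$. By (\ref{nonres}), all members
of $B$ are triggered by one pulse of the first volley. So $B$, and then $C$,
is a cluster again. Fix $\delta>0$ so small that the strict inequalities for
the chains, and (\ref{R}), survive a bunch of width $2Q\delta$. Until the
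bunch is that wide, the firing pattern of the chain persists.

The members of the bunch leave one at a time. As long as no pulse arrives
while the bunch is firing, (\ref{level}) shows that each of its gaps is
multiplied per round by $\mu_i$, where $i$ pulses are in transit during that
gap. All remaining gaps acquire one extra factor $q$ when the pulse of a
departing oscillator first arrives before the bunch fires. Because $\mu_i$
decreases strictly with $i$, the ratio of each gap to the next grows
geometrically. The first gap needs order $\ln(1/\sigma)$ rounds to reach a
value $x_0\in[\delta,\mu_1\delta)$, and by then all these ratios diverge in
probability. We thus arrive at (\ref{start}), up to $o(1)$, with a bunch $A'$
of width $o(1)$.

Equations (\ref{FB}) now give $F_B+E_B$, and $S_B-E_B$ takes the role of
$S_B$. We check the four places where this, or the width of $A'$, matters.

(i) The bound $h_k+E_B\le(q^k-1)\theta-(Q-1)\tau$ holds because
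$T+\Lambda c<\theta$. So $B$ does not fire before the volley of $A'$, and
\[
S_B-E_B=\max\{\tau-F_B-E_B,\,-E_B\}+o(1).
\]
The upper bounds on the surplus are unchanged. The lower bound $0$ becomes
$-O(1/N)$. Indeed, $E_B>0$ requires $z=\tau+o(1)$, and then (\ref{pause}) and
(\ref{FB}) give $F_B+E_B\le\tau+O(1/N)$. The constant margin in (\ref{H3})
covers this loss.

(ii) By (\ref{R}), $h_k>\Lambda c(1-1/q)$. Hence $z$ stays at $\tau+o(1)$
while $x<\tau$, and $z_1=\tau+O(1/N)$, even for $k=\kappa$. In that case
$h_{k-1}<0$, so by (\ref{rank}) $\ell$ decreases in each later round until
$B$ is released from the volley. From then on $E_B=0$ and (\ref{repel})
applies.

(iii) For $m<M$, compare $a$ with a fictitious member of $B$ that is reset at
the end of the volley. This gives (\ref{absorb}), up to $o(1)$, with surplus
$S_B-E_B=h_{k-1}>d_m$. So $a$ moves into the volley. There it obeys the same
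map (\ref{rank}) as $B$, with $k-1$ in place of $k$, and by (\ref{R}) the two
merge exactly.

(iv) In a handover, $a$ joins $C$ within $O(1)$ rounds of the first round of
type II, while $z-\tau$ is still $O(1/N)$. The group $A'$ remains a bunch
until its first member fires within $\tau$ of $C\cup\{a\}$. All its members
then fire within $\tau+o(1)$, so that $F_B\ge T-2q^K\tau-o(1)>\tau$ and
$S_C=h_M$. Each of them is absorbed by (\ref{absorb}).

These arguments fail only near finitely many values of $x_0$. They are the
values for which $\bar x$ is an endpoint of the interval mapped to $x'=\tau$,
and those for which $z_1=z_*$ with one of the finitely many possible $\ell$.
If $x_0$ keeps a distance $\rho>0$ from them, the move is completed in a
number of rounds bounded independently of $\sigma$, so all errors remain
$o(1)$. If $A'$ is triggered by the pulse of $a$, or if a handover occurs,
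the trajectory lands exactly on a chain in $\UU$. Otherwise $A'$ is still a
bunch of width $o(1)$, and the argument repeats with its next gap.

It remains to bound the probability of the excluded values. While
$\mu_1x\le\tau$, we have $F_a>\tau$ by (\ref{H2}). So the count $i$ drops
exactly when $\mu_1^nx_0$ first exceeds $\tau$. The value $x_0$ for any gap
is therefore its initial size, times a power of $\mu_1$, times a factor
determined by the preceding initial gaps. Conditionally on these, the initial
size divided by $\sigma$ has the density of a uniform spacing, which does not
depend on $\sigma$. The probability of coming within $\rho$ of an excluded
value thus tends to zero with $\rho$, uniformly in $\sigma$. A cycle has
fewer than $N$ moves, and by permutation symmetry $B_{n+1}$ is uniform among
the $K$-sets disjoint from $B_n$ when none of them fails. This proves Theorem
3.

Several restrictions should be kept in mind. The recursion (\ref{window})
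relies on the logarithmic potential. The admissible noise strength depends on
$N$, and in Theorem 3 it is very small because neighboring multipliers
$\mu_i$ differ only by $O(N^{-2})$. We have shown that the basin of $\UU$ has
positive volume, not that it is large. The five- and six-cluster states
simulated in Ref.~\cite{TWG} lie outside $\UU$, and whether they mix in a
similar way is open.

Switching has long been studied in heteroclinic systems, where a network may
alternate between two-cluster saddles \cite{HMM}. The closest analogue of our
rule is due to Ashwin, Orosz, and Borresen \cite{AOB}. For an odd number of
phase oscillators they found heteroclinic networks organized by odd graphs,
the Kneser graphs with $M=K+1$. The complete graph obtained for five
pulse-coupled oscillators under positive kicks \cite{SNT} is the case $K=1$.
In our family the cluster sizes are set by the balance between $h_{N-1-m}$
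and $d_m$, so that $K$ and $M-K$ are both proportional to $N$ and the mixing
rate can be tuned through coupling and delay.

In summary, we have identified a family of unstable attractors in large
pulse-coupled networks on which weak excitatory kicks sustain switching
forever. The switching obeys an exact rule, a random walk on a Kneser graph.
Although the family is exponentially large, order $N\ln N$ switches suffice
for the network to forget which oscillators once fired together.

\begin{thebibliography}{99}
\bibitem{region} At the standard parameters $c\approx0.05240$,
$\Lambda\approx1.8221$, $T\approx0.8336$, $\eta\approx1.1479$, and
$\xi\approx1.3731$. Conditions (\ref{H}) read $1.373>1.350$, $0.834>0.772$,
and $0.311>0.270$. At $\tau=0$ put $\lambda=e^{-b(1-\eps)}<1$. Then
$T=(1-\lambda)\theta$ and $\xi=1+(\Lambda-1)(1-\lambda)$, and both (\ref{H1})
and (\ref{H3}) become $(1-\lambda)\sqrt\Lambda>\lambda$.
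\bibitem{generic} In (\ref{nonres}) the left sides decrease strictly with
$\tau$ and the right sides do not decrease. At the standard parameters $q$ is
transcendental by Lindemann's theorem, and $c=1/(q^{5(N-1)}-1)$. An equality
would be an identity of rational functions of $q$. But as $q\to\infty$,
$h_k\to-\infty$ while the right sides are nonnegative.
\bibitem{sizes} The expression $q^m(d_m-h_{N-1-m})$ equals
$(q^m-1)\theta-(\Lambda-1)T+(q^m+1)(Q-1)\tau$. It increases with $m$ and
vanishes at $q^m=\xi+O(1/N)$. The definition of $\xi$ gives
$(\Lambda-\xi)T=(\xi-1)(\theta-T)+(\xi+1)(\Lambda-1)\tau$, whence
$\Lambda/\xi>\eta$.
\bibitem{density} Put $\ell_k=k-r$ and $\gamma=(N-1)\ln\eta/\ln\Lambda$, and
use $\theta-\Lambda c=\eta T$. Up to $O(1/N)$, (\ref{R}) becomes
$\Lambda c/(\eta T)<r-\gamma-\Lambda\tau/(q^kT)<1$. This holds for all
$q^k\in[\eta,\xi]$ if $r-\gamma$ lies between
$\Lambda(c+\tau)/(\eta T)\approx0.3854$ and
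$1+\Lambda\tau/(\xi T)\approx1.2388$. The claim follows because $\gamma$ is
equidistributed modulo one. Indeed, a relation $\eta^i=\Lambda^{i'}$ with
positive integers $i,i'$ would be an identity of rational functions of the
transcendental number $\Lambda$, whereas $\eta\to0$ as $\Lambda\to\infty$.
\end{thebibliography}

\end{document}
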